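# Contextual Set Selection With Misspecification: Going Below the √d Amplification

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual combinatorial bandits, a learner selects $k$ arms per round, and their scores are linear in $d$ features up to an error $\epsilon$. For monotone $C$-Lipschitz set rewards, Yang, Sen and Sanghavi (2023) proved regret $\widetilde O(C(d\sqrt{kT}+k\sqrt{dT}+k\epsilon\sqrt d\,T))$. The factor $\sqrt d$ multiplying $\epsilon T$ also appears in the best known bound for $k=1$, and it is usually regarded as optimal.

We show that this factor can be made to decrease with the horizon. Our algorithm is deterministic, runs in polynomial time, calls the set oracle once per round and does not know $\epsilon$. Against an adaptive adversary, its regret is $\widetilde O(Cd(\sqrt T+\sqrt k))+O(C\epsilon\sqrt k\,T\,\Gamma)$. The amplification $\Gamma$ never exceeds $\sqrt{d+1}$. It decays roughly as $\sqrt{d/\log T}$ until it reaches a constant. A lower bound matches $\Gamma$ within $O(\sqrt{\log(2\Gamma)})$ when $\epsilon$ is known, and also when $\epsilon$ is unknown and the horizon is long relative to $k$. For large $k$, we prove that not knowing $\epsilon$ can cost a factor $\sqrt d$.

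## 1. Introduction

A recommender that fills several slots on a page learns from the ratings of the items it shows. No linear model describes such ratings exactly. A modeling error of size $\epsilon$ causes a loss in every round, so over a long horizon the main question is how much the learner *amplifies* this error.

The standard answer is $\sqrt d$. However, the lower bound behind that answer is $\sqrt{d/\log m}$, and it needs $m\gtrsim kT$ arms. It therefore weakens as $T$ grows, while the known upper bounds stay constant or increase. We show that the decay in the lower bound is real, and that an efficient learner can attain it.

To state the rates, write $L=\log(1+d+n)$ and define
$$
\Gamma_d(n)=\sqrt{1+\frac dL\log\Big(1+\frac dL\Big)},\qquad
\gamma_d(n)=\max\Big\{1,\ \sqrt{\frac dL},\ \frac{\sqrt d\,\log d}{L}\Big\},\qquad
n_\epsilon=T\min\{1,k\epsilon^2\}.
$$
We always have $\Gamma_d(n)\le\sqrt{d+1}$. Moreover, $\Gamma_d(d^q)=O(1+\sqrt{d/q})$, and $\Gamma_d(n)=O(1)$ for $n\ge e^{\Omega(d)}$.

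The **main contributions** are the following.

- **(Algorithms)** For unknown $\epsilon$, Theorem 6.1 gives regret
$$
\widetilde O\big(Cd(\sqrt T+\sqrt k)\big)+O\Big(C\epsilon\sqrt k\,T\;\Gamma_d\big(n_\epsilon/(k\lambda^2)\big)\Big),\qquad\lambda=\widetilde O(d).
$$
The second term hides only a universal constant. Compared with Yang et al. (2023), the $\sqrt T$ term improves by a factor of at least $\sqrt k$, and the coefficient of $C\epsilon T$ falls from $k\sqrt d\,\mathrm{polylog}(T)$ to $\sqrt k\,\Gamma_d$. Contexts need not be i.i.d. For known $\epsilon$, Theorem 5.1 gives amplification $\Gamma_d(n_\epsilon)$.

- **(Hardness)** Every algorithm incurs regret $\Omega(C\epsilon\sqrt k\,T\gamma_d(n_\epsilon))$ (Proposition 4.1). The division by $k$ inside $\Gamma_d$ cannot be dropped when $\epsilon$ is unknown (Proposition 4.3).

## 2. Related Work

The set selection model is due to Qin et al. (2014). In the well-specified case, Takemura et al. (2021a) obtained the near-optimal rate $\widetilde O(d\sqrt{kT}+dk)$ for sums of scores. Our bound recovers this rate at $\epsilon=0$, since $C=\sqrt k$ for sums. Qin and Zhang (2026) study general function classes. The closest work is Yang et al. (2023), who introduced misspecification into the linear model and handled unknown $\epsilon$ by corralling under i.i.d. contexts. We quote their bound with the factor $C$ that is explicit in their Theorem B.1. Their lower bound is for sums, so in this normalization it reads $C\epsilon\sqrt k\,T\sqrt{d/\log m}$.

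For $k=1$, lower bounds from nearly orthogonal features go back to Du et al. (2020) and Lattimore et al. (2020). To our knowledge, the best upper bound for arbitrary action sets is $O(d\sqrt T\log T+\epsilon\sqrt d\,T)$, due to Foster et al. (2020). It holds in expectation against an oblivious adversary. It also allows a time-averaged notion of misspecification, which we do not treat. Under uniform misspecification, Theorem 6.1 keeps its first term and replaces $\sqrt d$ by $\Gamma_d$ in the second. Smaller amplification is known under extra structure; see Maran and Szepesvári (2026) and the references there. Our bounds hold for all features and do not depend on the number of arms.

For a fixed arm set and noiseless queries, the trade-off between amplification and sample size follows from earlier work. Lattimore et al. (2020) reduce it to approximating a convex body by a polytope with few vertices, and Barvinok (2012) constructs such polytopes using tensor powers. Tensor powers also underlie the rank bound of Alon (2009). We borrow this device, and apply it with noise, adversarial contexts, batched feedback and unknown $\epsilon$, while keeping the optimal well-specified regret.

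Several other ingredients have precedents:

- Accuracy levels come from Auer (2002), and Takemura et al. (2021b) used them for unknown misspecification.
- Nesting the estimates is in the spirit of Lepski (1990).
- Choosing a linear estimator by a convex bias–variance program goes back to Donoho (1994).
- Amortila et al. (2024) reduce amplification in regression by ignoring small discrepancies.
- Our counting argument adapts the bucketing of Russo and Van Roy (2013) and the determinant arguments used for online coresets (Woodruff and Yasuda, 2022).

## 3. Problem Setting

In round $t\in[T]$, the environment chooses features $\mathbf x_t(1),\dots,\mathbf x_t(m)$ in the unit ball of $\mathbb R^d$, where $d\ge2$. It also chooses a family $\mathcal S_t$ of feasible $k$-subsets of $[m]$ and a set reward function $f_t$. In Yang et al. (2023), all $k$-subsets are feasible. The learner sees the features, plays $S_t\in\mathcal S_t$, and observes
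$$
\widetilde r_t(i)=r_t(i,S_t)+\eta_t(i),\qquad i\in S_t .
$$
The mean scores $r_t(i,S)$ lie in a known closed interval $I$, such as $[0,1]$ or $\mathbb R$. All choices of the environment may depend on the past. The regret is
$$
R(T)=\sum_{t=1}^T\Big[\max_{S\in\mathcal S_t}f_t(r_t(\cdot,S),S)-f_t(r_t(\cdot,S_t),S_t)\Big].
$$
The symbols $\lesssim$ and $O$ hide universal constants, and $\widetilde O$ also hides powers of $\log(3kT/\delta)$.

### 3.1. Misspecified Linear Model

**Assumption 3.1 (Bounded Misspecification).** There are $\theta_*$ with $\|\theta_*\|_2\le1$ and $\epsilon\in[0,1]$ such that $|r_t(i,S)-\theta_*^\top\mathbf x_t(i)|\le\epsilon$ for all $t$, $S\in\mathcal S_t$ and $i\in S$.

**Assumption 3.2 (Noise).** Conditionally on everything up to and including the choice of $S_t$, we have $\mathbb E\exp(\sum_{i\in S_t}a_i\eta_t(i))\le\exp(\|a\|_2^2/2)$ for all $a\in\mathbb R^{S_t}$.

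Conditionally independent scores in $[0,1]$ satisfy Assumption 3.2. The assumption is also implied by the hypothesis of the self-normalized inequality of Abbasi-Yadkori et al. (2011), on which Lemma B.3 of Yang et al. (2023) relies.

### 3.2. Set Reward Function

**Assumption 3.3 (Monotonicity and Lipschitz Continuity).** For $\mathbf r,\mathbf r'\in I^m$, the function $f_t(\mathbf r,S)$ is nondecreasing in $\mathbf r$, and
$$
|f_t(\mathbf r,S)-f_t(\mathbf r',S)|\le C\Big(\sum_{i\in S}(\mathbf r(i)-\mathbf r'(i))^2\Big)^{1/2}.
$$

Our algorithms access $f_t$ and $\mathcal S_t$ only through an oracle $\mathcal O_t(\widehat{\mathbf r})\in\arg\max_{S\in\mathcal S_t}f_t(\widehat{\mathbf r},S)$. They need neither $C$ nor observations of the set reward.

## 4. The Hardness of Model Misspecification

The instances in this section have fixed features, independent Bernoulli scores and $f(\mathbf r,S)=\frac C{\sqrt k}\sum_{i\in S}\mathbf r(i)$. The number of arms is chosen as part of the instance. Proofs are in Appendix A.

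### 4.1. Regret Lower Bound

**Proposition 4.1 (Lower Bound).** *Let $d\ge5$ and $0<\epsilon\le1/(4\sqrt d)$. For every algorithm, even one that knows $\epsilon$, there is an instance with*
$$
\mathbb E R(T)\gtrsim C\sqrt k\,\min\{d,T\}+C\epsilon\sqrt k\,T\,\gamma_d(n_\epsilon).
$$
*If all $k$-subsets must be feasible, the second term remains a lower bound, with $k\epsilon^2T$ in place of $n_\epsilon$.*

A term $\Omega(Cd\sqrt T)$ is also necessary when $kT\ge d^2$. This is the $\Omega(d\sqrt{kT})$ bound of Takemura et al. (2021a) for sums with Gaussian noise, after rescaling their hypercube features.

**Remark 4.2.** The definitions give
$$
\Gamma_d(n)/\gamma_d(n)\lesssim\sqrt{\min\{\log(2+d/L),\ L/\log d\}} .
$$
Hence the two rates agree up to constants when $n\le d^{O(1)}$ and when $n\ge e^{\Omega(d)}$. In between they differ by at most $O(\sqrt{\log(2\Gamma_d(n))})$, and we do not close this gap. It is the same gap that separates the bound of Alon (2009) from the known constructions of nearly orthogonal vectors. Lemma A.1 turns any better construction into a better regret lower bound.

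### 4.2. The Cost of Not Knowing the Misspecification Level

**Proposition 4.3 (Price of Adaptation).** *Fix $a\ge1$. Let $d\ge5$, $k=T=2^d$ and $\epsilon=1/(4\sqrt d)$. Suppose an algorithm has $\mathbb ER(T)\le Cd^a\sqrt T$ on every well-specified instance. Then $\mathbb ER(T)\ge c_a\,C\epsilon\sqrt{kd}\,T$ on some instance of level $\epsilon$, where $c_a>0$ depends only on $a$.*

**Remark 4.4.** For these parameters, the hypothesis covers every algorithm with well-specified regret $\widetilde O(Cd(\sqrt T+\sqrt k))$. Such an algorithm has amplification $\Omega(\sqrt d)$, whereas a learner that knows $\epsilon$ achieves $O(1)$ by Theorem 5.1.

## 5. Known Misspecification Level $\epsilon$

We estimate the score of each arm by a weighted sum of past scores. The $\ell_2$ norm of the weights controls the noise, and their $\ell_1$ norm controls the amplification. An arm keeps an exploration bonus until both norms can be made small.

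**Algorithm.** Fix $\delta\in(0,1)$ and set
$$
\iota=(2d+1)\log(3kT)+\log(1/\delta),\qquad\lambda=\lceil8\iota\rceil,\qquad w_\ell=2^{-\ell},\qquad s_\ell=\lambda4^\ell .
$$
Let $H$ be the least positive integer with $w_H\le\lambda/\sqrt{kT}$. Note that $2^H\le2kT$.

Each level $\ell\in[H]$ has an exploration budget $M_\ell\ge1$, which determines a target amplification $A_\ell$. Let
$$
D_q=\binom{d+q-1}{q},\qquad q(M)=\max\{q\in[d]:qD_q\le dM\},\qquad A(M)=2\big(16D_{q(M)}\big)^{1/(2q(M))}.
$$
Put $A_\ell=A(M_\ell)$ and $\psi_\ell(z)=\operatorname{sign}(z)(|z|-1/A_\ell)_+$.

Let $(\mathbf x_j,y_j)_{j\in\mathcal H_t}$ list the features and observed scores of all arms played before round $t$. For a feature $\mathbf x$, define
$$
Q_{t,\ell}(u)=\lambda\|u\|_2^2+\sum_{j\in\mathcal H_t}\psi_\ell(u^\top\mathbf x_j)^2,\qquad
\widehat u=\arg\min_{u\in\mathbb R^d}\Big\{\tfrac12Q_{t,\ell}(u)-s_\ell\,u^\top\mathbf x\Big\}.\tag{1}
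$$
We call $\mathbf x$ *certified* at level $\ell$ if $\widehat u^\top\mathbf x\le1$. In that case its estimate is
$$
e_\ell=\frac1{s_\ell}\sum_{j\in\mathcal H_t}\psi_\ell(\widehat u^\top\mathbf x_j)\,y_j.\tag{2}
$$

> **Algorithm 1** (input: budgets $M_1,\dots,M_H$). In each round $t$:
>
> 1. For each arm $i$, start from $p_0=0$ and $\ell=1$.
>    - While $\ell\le H$ and $\mathbf x_t(i)$ is certified at level $\ell$: let $p_\ell$ be the projection of $e_\ell$ onto $[p_{\ell-1}-3w_{\ell-1},\,p_{\ell-1}+3w_{\ell-1}]$, then increase $\ell$ by one.
>    - Call the final value of $\ell$ the *stopping level* $\ell_t(i)\in[H+1]$. Let $\widehat r_t(i)$ be the projection of $p_{\ell-1}+3w_{\ell-1}$ onto $I$.
> 2. Play $S_t=\mathcal O_t(\widehat{\mathbf r}_t)$ and record the scores.

With slack variables $\xi_j\ge\pm u^\top\mathbf x_j-1/A_\ell$, problem (1) is a convex quadratic program in at most $d+kT$ variables. A round requires at most $mH$ such programs and one oracle call.

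**Regret Analysis.** When $\epsilon$ is known, take
$$
M_\ell=\max\{1,n_\epsilon/\lambda^3\}\ \text{ if }\epsilon\le w_\ell\le8\sqrt d\,\epsilon,\qquad M_\ell=1\ \text{ otherwise}.\tag{3}
$$

**Theorem 5.1 (Regret Upper Bound for Known $\epsilon$).** *Under Assumptions 3.1–3.3, with probability at least $1-\delta$, Algorithm 1 with budgets (3) satisfies*
$$
R(T)\lesssim C\lambda\big(\sqrt T\log(2k)+\sqrt k\big)+C\epsilon\sqrt k\,T\,\Gamma_d(n_\epsilon/\lambda^3).
$$
*Consequently, $R(T)\le\widetilde O(Cd(\sqrt T+\sqrt k))+O(C\epsilon\sqrt k\,T\,\Gamma_d(n_\epsilon))$.*

**Theorem 5.1 Proof Intuition:** A certified estimate has error at most $2w_\ell+A_\ell\epsilon$. An uncertified arm comes with a linear functional that equals $1$ on that arm and is at most about $1/A_\ell$ on most past arms. Raising the functional to the power $q$ shows that the arm is a new direction in a tensor space of dimension $D_q$. A determinant argument limits how often this can happen. Appendix B gives the full proof.

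## 6. Unknown Misspecification Level $\epsilon$

### 6.1. Algorithm

No model selection is needed. With unit budgets, a coarse level costs far less than the $\lambda\sqrt T$ spent on the finest levels. We use this slack to lower the amplification at all coarse levels at once.

> **Algorithm 2.** Run Algorithm 1 with
> $$M_\ell=\max\Big\{1,\ \min\big\{(w_\ell\sqrt T/\lambda)^{1/2},\ \sqrt{T/k}\big\}\Big\}.\tag{4}$$

### 6.2. Regret Analysis

The following is our main result.

**Theorem 6.1 (Regret Upper Bound for Unknown $\epsilon$).** *Under Assumptions 3.1–3.3, with probability at least $1-\delta$, Algorithm 2 satisfies*
$$
R(T)\lesssim C\lambda\big(\sqrt T\log(2k)+\sqrt k\big)+C\epsilon\sqrt k\,T\;\Gamma_d\Big(\frac{n_\epsilon}{k\lambda^2}\Big),
$$
*where $\lambda=O(d\log(3kT)+\log(1/\delta))$.*

If $k\lambda^2\le d^{O(1)}$ or $k\lambda^2\le\sqrt{n_\epsilon}$, the amplification is $O(\Gamma_d(n_\epsilon))$, as for known $\epsilon$. Proposition 4.3 shows that this cannot hold for all $k$.

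**Corollary 6.2.** *For linear contextual bandits ($k=C=1$) and $T\ge2$, with probability at least $1-1/T$,*
$$
R(T)\lesssim d\sqrt T\log T+\epsilon T\,\Gamma_d(\epsilon^2T/\lambda^2).
$$
*In particular, for every $q\in[1,d]$, the second term is $O(\epsilon T\sqrt{d/q})$ once $\epsilon^2T\ge\lambda^2d^q$.*

**Theorem 6.1 Proof Intuition:** Level $\ell$ is reliable if $A_\ell\epsilon\le w_\ell$. The learner does not know which level is the first unreliable one. However, the projections let that level and all later ones move the estimate by only a constant multiple of its width. The error is therefore governed by the amplification at that single level. Appendix C gives the full proof.

## A. Proofs for Section 4

The first lemma adds noise and a safe option to the construction of Lattimore et al. (2020) and Yang et al. (2023).

**Lemma A.1.** *Let $N\ge2$, and let $v_1,\dots,v_N\in\mathbb R^{d-1}$ be unit vectors with $|v_i^\top v_j|\le\alpha$ for $i\ne j$. For $0<g\le1/4$, put $G=C\sqrt k\,g/2$ and $\omega=\max\{1/4,\,1/(22kg^2)\}$. There are a well-specified instance $0$ and instances $1,\dots,N$ of level at most $g\alpha$, on which the expected regrets $R_j$ of any algorithm satisfy $R_0\le GT$ and*
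$$
R_0\le GN\omega\quad\Longrightarrow\quad\max_{j\ge1}R_j\ge GT/4 .
$$
*The same holds with all $k$-subsets feasible if $\omega$ is replaced by $1/(22kg^2)$.*

*Proof.* Take groups $0,\dots,N$ of $k$ arms each, and let the groups be the feasible sets. Arms in group $0$ have feature $(1+g,\mathbf 0)/\sqrt2$. Arms in group $i\ge1$ have feature $(1,v_i)/\sqrt2$.

In instance $0$, the mean score is $(1+g)/2$ in group $0$ and $1/2$ elsewhere. This is exactly linear with $\theta_*=(1/\sqrt2,\mathbf 0)$. Instance $j$ differs only in that group $j$ has mean $1/2+g$. With $\theta_*=(1/\sqrt2,\sqrt2\,gv_j)$, its misspecification is at most $g\alpha$. All features and parameters have norm at most $1$.

Let $W_j\in[0,T]$ be the number of plays of arms in group $j$, divided by $k$. Then
$$
R_0=G\sum_{j\ge1}\mathbb E_0W_j\le GT,\qquad R_j\ge G(T-\mathbb E_jW_j).
$$
Suppose $R_0\le GN\omega$, and choose $j\ge1$ minimizing $\mathbb E_0W_j$. Then $\mathbb E_0W_j\le\min\{\omega,T/2\}$. We claim that the laws of the history in instances $0$ and $j$ are within total variation $1/4$.

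- Suppose $\mathbb E_0W_j\le1/(22kg^2)$. We have $\mathrm{KL}(\mathrm{Ber}(\frac12)\|\mathrm{Ber}(\frac12+g))=-\frac12\log(1-4g^2)\le\frac83g^2$. The divergence between the histories is thus at most $\frac83g^2k\,\mathbb E_0W_j<\frac18$, and Pinsker's inequality gives the claim. This case does not use the feasibility constraint.
- Suppose $\mathbb E_0W_j\le1/4$. The histories can be coupled to agree until group $j$ is first played. Under the constraint, $W_j$ is an integer, so $\mathbb P_0(W_j>0)\le1/4$.

Therefore $\mathbb E_jW_j\le T/2+T/4$, and $R_j\ge GT/4$. ∎

**Lemma A.2.** *There is a universal $c_1\ge1$ such that, for $d\ge5$ and $N\ge2$, some $N$ unit vectors in $\mathbb R^{d-1}$ have pairwise inner products of absolute value at most $c_1/\gamma_d(N)$.*

*Proof.* We give one construction for each term of $\gamma_d$. Arbitrary unit vectors give the bound $1$. Normalized random sign vectors give $\sqrt{4\log N/(d-1)}$ with positive probability, by Hoeffding's inequality and a union bound.

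The third construction is that of DeVore (2007). Choose a prime $p\in[\frac12\sqrt{d-1},\sqrt{d-1}]$ and put $r=\lfloor\log N/\log p\rfloor$. There are $p^{r+1}\ge N$ polynomials of degree at most $r$ over $\mathbb F_p$, and any two agree on at most $r$ points. The normalized indicator vectors of their graphs lie in $\mathbb R^{p^2}\subseteq\mathbb R^{d-1}$. Their inner products lie in $[0,r/p]$, and $r/p\lesssim\log N/(\sqrt d\log d)$. ∎

### A.1. Proof of Proposition 4.1

Take $N=2+\lceil22dn_\epsilon\rceil$, the vectors of Lemma A.2, and $g=\epsilon\gamma_d(N)/c_1$. Then $g\alpha\le\epsilon$ and $g\le\epsilon\sqrt d\le1/4$.

If $k\epsilon^2\le1$, then $N/(22kg^2)\ge T$. Otherwise $N/4\ge T$. In both cases $R_0\le GT\le GN\omega$, so Lemma A.1 gives regret at least $C\sqrt k\,gT/8$. Since $\log(1+d+N)\lesssim\log(1+d+n_\epsilon)$, this proves the second term. If all subsets are feasible, use $N=2+\lceil22dk\epsilon^2T\rceil$ instead.

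For the first term, apply Lemma A.1 to the first $\min\{T,\lfloor(d-1)/4\rfloor\}$ rounds, with $N=d-1$ orthonormal vectors and $g=1/4$. The larger of the two lower bounds is at least half their sum. ∎

### A.2. Proof of Proposition 4.3

Take $N=\lceil32c_1d^{a+1/2}\rceil$, the vectors of Lemma A.2, and $g=\epsilon\gamma_d(N)/c_1\in[\epsilon/c_1,1/4]$. Since $k=T$,
$$
GN\omega\ge C\sqrt T\,gN/8\ge Cd^a\sqrt T\ge R_0 .
$$
Lemma A.1 gives regret at least $C\sqrt k\,gT/8$. Finally, $\gamma_d(N)\ge\sqrt d\log d/\log(1+d+N)\gtrsim\sqrt d/a$. ∎

## B. Proofs for Section 5

Both upper bounds follow from one result for arbitrary budgets. Define
$$
\zeta=\max\big(\{0\}\cup\{w_\ell:\ell\in[H],\ A_\ell\epsilon>w_\ell\}\big),\qquad
E_\ell(M)=2\lambda Mw_\ell\sqrt k+\min\Big\{\frac{64\lambda^2M}{w_\ell},\ 8\lambda\sqrt{MT}\Big\}.
$$

**Theorem B.1.** *For any fixed budgets, with probability at least $1-\delta$, Algorithm 1 satisfies*
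$$
R(T)\le C\Big[2(\epsilon+18\zeta)\sqrt k\,T+6\lambda\sqrt T+12\sum_{\ell=1}^HE_\ell(M_\ell)\Big].
$$

### B.1. Accuracy of the Estimates

Write $y_j=\theta_*^\top\mathbf x_j+\Delta_j+\eta_j$, where $|\Delta_j|\le\epsilon$.

**Lemma B.2.** *With probability at least $1-\delta$, for all $t\in[T]$, all $\ell\in[H]$ and all $u$ with $Q_{t,\ell}(u)\le s_\ell$,*
$$
\Big|\sum_{j\in\mathcal H_t}\psi_\ell(u^\top\mathbf x_j)\eta_j\Big|\le w_\ell s_\ell .
$$

*Proof.* Put $n=kT$, so that $2^H\le2n$ and $H\le n$. Fix a $(1/n)$-net of the ball of radius $2^H$, of size at most $(1+4n^2)^d\le(3n)^{2d}$.

For a net point $u'$ and a level $\ell$, write $a_j=\psi_\ell(u'^\top\mathbf x_j)$. By Assumption 3.2, for either sign, the process
$$
\exp\Big(\pm w_\ell\sum_{j\in\mathcal H_t}a_j\eta_j-\frac{w_\ell^2}2\sum_{j\in\mathcal H_t}a_j^2\Big)
$$
is a nonnegative supermartingale starting at $1$. By Ville's inequality, it ever exceeds $e^\iota$ with probability at most $e^{-\iota}$. Each of the $n$ noise variables exceeds $\sqrt{2\iota}$ in absolute value with probability at most $2e^{-\iota}$. The probability that any of these events occurs is at most
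$$
\big(2H(3n)^{2d}+2n\big)e^{-\iota}\le(3n)^{2d+1}e^{-\iota}=\delta .
$$

Suppose none occurs, and let $Q_{t,\ell}(u)\le s_\ell$. Then $\|u\|_2\le2^\ell$, so some net point $u'$ is within $1/n$ of $u$. As $\psi_\ell$ is $1$-Lipschitz, $|\psi_\ell(u^\top\mathbf x_j)-a_j|\le1/n$ and $\sum_ja_j^2\le(\sqrt{s_\ell}+1)^2$. The quantity in the lemma is therefore at most
$$
\frac{w_\ell}2(\sqrt{s_\ell}+1)^2+\frac\iota{w_\ell}+\sqrt{2\iota}\le\frac34w_\ell s_\ell+\frac{2\iota}{w_\ell}\le w_\ell s_\ell .
$$
Here we used $s_\ell\ge20$, $\iota\ge1$ and $w_\ell s_\ell=\lambda/w_\ell\ge8\iota/w_\ell$. ∎

From now on we work on the event of Lemma B.2.

**Lemma B.3.** *Fix a round $t$, a level $\ell$ and a feature $\mathbf x$.*

*(a) If $\mathbf x$ is certified, then $|e_\ell-\theta_*^\top\mathbf x|\le2w_\ell+A_\ell\epsilon$.*

*(b) Otherwise, there is $v$ with $v^\top\mathbf x=1$ and $Q_{t,\ell}(v)<s_\ell$.*

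*Proof.* Write $a_j=\psi_\ell(\widehat u^\top\mathbf x_j)$. The objective in (1) is differentiable and strongly convex, and its first-order condition is
$$
\lambda\widehat u+\sum_ja_j\mathbf x_j=s_\ell\mathbf x.\tag{5}
$$
Take the inner product with $\widehat u$, and use $z\psi_\ell(z)=\psi_\ell(z)^2+|\psi_\ell(z)|/A_\ell$. This gives
$$
Q_{t,\ell}(\widehat u)+\frac1{A_\ell}\sum_j|a_j|=s_\ell\,\widehat u^\top\mathbf x.\tag{6}
$$

(a) By (6), $Q_{t,\ell}(\widehat u)\le s_\ell$ and $\sum_j|a_j|\le A_\ell s_\ell$. In particular, $\|\widehat u\|_2\le2^\ell$. By (2) and (5),
$$
e_\ell-\theta_*^\top\mathbf x=-\frac{\lambda\,\theta_*^\top\widehat u}{s_\ell}+\frac1{s_\ell}\sum_ja_j\Delta_j+\frac1{s_\ell}\sum_ja_j\eta_j .
$$
The three terms have absolute value at most $w_\ell$, $A_\ell\epsilon$ and $w_\ell$, respectively.

(b) Put $h=\widehat u^\top\mathbf x>1$ and $v=\widehat u/h$. Since $|\psi_\ell(z/h)|\le|\psi_\ell(z)|/h$, equation (6) gives $Q_{t,\ell}(v)\le Q_{t,\ell}(\widehat u)/h^2\le s_\ell/h$. ∎

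**Lemma B.4.** *Put $B=\epsilon+18\zeta$. For all $t$, $S\in\mathcal S_t$ and $i\in S$,*
$$
-B\le\widehat r_t(i)-r_t(i,S)\le B+12w_{\ell_t(i)} .
$$

*Proof.* Write $\nu=\theta_*^\top\mathbf x_t(i)$. Let $\ell_0$ be the level with $w_{\ell_0}=\zeta$, and set $\ell_0=\infty$ if $\zeta=0$.

We first show that $|p_\ell-\nu|\le3w_\ell$ for every computed $p_\ell$ with $\ell<\ell_0$. This holds for $\ell=0$, since $|\nu|\le1$. In the inductive step, Lemma B.3(a) gives $|e_\ell-\nu|\le3w_\ell$. The interval onto which $e_\ell$ is projected contains $\nu$ by induction, so the projection does not increase the error.

For $\ell\ge\ell_0$, the projections give
$$
|p_\ell-\nu|\le3w_{\ell_0-1}+\sum_{j\ge\ell_0}3w_{j-1}=18\zeta .
$$
Hence $|p_\ell-\nu|\le3w_\ell+18\zeta$ for every computed $p_\ell$.

At the stopping level $\ell$, it follows that $p_{\ell-1}+3w_{\ell-1}-\nu\in[-18\zeta,\,12w_\ell+18\zeta]$. Replacing $\nu$ by $r_t(i,S)$ changes this difference by at most $\epsilon$. Since $r_t(i,S)\in I$, projecting onto $I$ can only move the difference toward zero. ∎

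### B.2. Counting Uncertified Plays

Fix a level $\ell$, and write $q=q(M_\ell)$, $D=D_q$ and $\tau=1/A_\ell$. Then $(2\tau)^{2q}=1/(16D)$.

Call a sequence $\mathbf x_1,\dots,\mathbf x_n$ in the unit ball a *chain* if for every $i$ there is $v_i$ with
$$
v_i^\top\mathbf x_i=1,\qquad\|v_i\|_2\le2^\ell,\qquad\sum_{j<i}\psi_\ell(v_i^\top\mathbf x_j)^2\le\frac1{32}.
$$

**Lemma B.5.** *Every chain has length at most $7q\ell D$.*

*Proof.* The vectors $z_i=\mathbf x_i^{\otimes q}$ lie in the unit ball of the $D$-dimensional space of symmetric tensors. On this space, define
$$
\mu=\frac{4^{-q\ell}}{12},\qquad V_J=\mu\,\mathrm{Id}+\sum_{j\in J}z_jz_j^\top,\qquad\Phi_i=\max_{J\subseteq[i]}2^{-|J|}\det(V_J/\mu).
$$
Note that $\Phi_0=1$.

*Maximizing sets are small.* Let $J$ attain the maximum in some $\Phi_i$. Removing $j\in J$ multiplies the objective by $2(1-z_j^\top V_J^{-1}z_j)$, so $z_j^\top V_J^{-1}z_j\ge1/2$. These numbers sum to at most $D$, and hence $|J|\le2D$. The AM–GM inequality for the eigenvalues then gives $\Phi_n\le(1+2/\mu)^D$.

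*Each step doubles the potential.* Let $J$ attain $\Phi_{i-1}$, and put $\rho_j=|v_i^\top\mathbf x_j|$ for $j\in J$. If $\rho_j\le2\tau$, then $\rho_j^{2q}\le1/(16D)$. Otherwise $\rho_j\le2\psi_\ell(\rho_j)\le2/\sqrt{32}<1$, so $\rho_j^{2q}\le\rho_j^2\le4\psi_\ell(\rho_j)^2$. With $y=v_i^{\otimes q}$, we obtain
$$
y^\top V_Jy=\mu\|v_i\|_2^{2q}+\sum_{j\in J}\rho_j^{2q}\le\frac1{12}+\frac{2D}{16D}+\frac4{32}=\frac13 .
$$
Since $y^\top z_i=1$, Cauchy–Schwarz gives $z_i^\top V_J^{-1}z_i\ge3$. Adding $i$ to $J$ thus multiplies the objective by at least $(1+3)/2$, so $\Phi_i\ge2\Phi_{i-1}$.

Combining the two parts, $n\le D\log_2(1+24\cdot4^{q\ell})\le D(2q\ell+5)\le7q\ell D$. ∎

**Lemma B.6.** *Let $b_{t,\ell}$ be the number of arms in $S_t$ with stopping level $\ell$. For every $\ell\in[H]$,*
$$
w_\ell\sum_{t=1}^T\sqrt{b_{t,\ell}}\le E_\ell(M_\ell).
$$

*Proof.* Write $s=s_\ell$, which is an integer. For the analysis only, we maintain $64s$ chains, initially empty, made of disjoint sets of past plays.

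In round $t$, select $\min\{b_{t,\ell},32s\}$ played arms with stopping level $\ell$. Each has a vector $v$ from Lemma B.3(b), with $\|v\|_2\le2^\ell$ and $\sum_{j\in\mathcal H_t}\psi_\ell(v^\top\mathbf x_j)^2<s$. Fewer than $32s$ chains contribute more than $1/32$ to this sum. Each selected arm can therefore be appended to more than $32s$ of the chains as they stood at the start of the round. We greedily append the selected arms to distinct chains, which preserves the chain property.

By Lemma B.5,
$$
\sum_t\min\{b_{t,\ell},32s\}\le32sP,\qquad\text{where }P=14q\ell D .
$$
At most $P$ rounds have $b_{t,\ell}\ge32s$, and each of them has $\sqrt{b_{t,\ell}}\le\sqrt k$. Over the remaining rounds, the integers $b_{t,\ell}$ sum to at most $32sP$. Using $\sqrt b\le b$ for integers $b\ge0$, or alternatively Cauchy–Schwarz, we get
$$
\sum_t\sqrt{b_{t,\ell}}\le P\sqrt k+\min\{32sP,\sqrt{32sPT}\}.
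$$
Finally, $P\le14HdM_\ell\le2\lambda M_\ell$, because $H\le\log_2(2kT)$ and $\lambda\ge16d\log(3kT)$. Multiply by $w_\ell$ and substitute $s=\lambda/w_\ell^2$. ∎

### B.3. Proof of Theorem B.1

Let $S_t^*$ be an optimal set in round $t$. Raise $\widehat{\mathbf r}_t$ to $\max\{\widehat r_t(i),r_t(i,S_t^*)\}$ on the coordinates $i\in S_t^*$. By Lemma B.4, each coordinate moves by at most $B$. Monotonicity, Lipschitz continuity and the choice of $S_t$ give
$$
f_t(r_t(\cdot,S_t^*),S_t^*)\le f_t(\widehat{\mathbf r}_t,S_t^*)+CB\sqrt k\le f_t(\widehat{\mathbf r}_t,S_t)+CB\sqrt k .
$$
Lemma B.4 and the triangle inequality in $\ell_2$ also give
$$
f_t(\widehat{\mathbf r}_t,S_t)-f_t(r_t(\cdot,S_t),S_t)\le C\Big(B\sqrt k+6w_H\sqrt k+12\sum_{\ell=1}^Hw_\ell\sqrt{b_{t,\ell}}\Big).
$$
The middle term accounts for arms with stopping level $H+1$. Add the two displays and sum over $t$. The result follows from $w_H\sqrt k\,T\le\lambda\sqrt T$ and Lemma B.6. ∎

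### B.4. Proof of Theorem 5.1

The function $\Gamma_d$ is nonincreasing. Also, $\log(1+cz)\le c\log(1+z)$ for $c\ge1$ and $z\ge0$. Therefore, for $c\ge1$,
$$
1+d+n\le(1+d+n')^c\quad\Longrightarrow\quad\Gamma_d(n')\le c\,\Gamma_d(n).\tag{7}
$$

**Lemma B.7.** *For every $M\ge1$, we have $A(M)\le8\sqrt d$ and $A(M)\lesssim\Gamma_d(M)$.*

*Proof.* Let $q=q(M)$. From $D_q\le d^q$ and $D_q\le(2ed/q)^q$, we get $A(M)\le8\sqrt d$ and $A(M)\le8\sqrt{2ed/q}$. If $q=d$, we are done.

Otherwise, put $p=q+1\le d$. By the maximality of $q$,
$$
1+d+M\le2dM<2pD_p\le(4ed/p)^p .
$$
With $y=d/p\ge1$ and $z=d/\log(1+d+M)$, this says that $y\le z\log(4ey)$. Since $\log(4ey)\le3\sqrt y$, we get $y\le9z^2$, and in particular $z\ge1/3$. Substituting back gives $y\le z\log(36ez^2)\lesssim z\log(1+z)$. The claim follows from $d/q\le2y$. ∎

Next we bound the cost of unit budgets. Over the levels with $w_\ell\ge\lambda/\sqrt T$, the terms $64\lambda^2/w_\ell$ form a geometric series with sum at most $128\lambda\sqrt T$. There are at most $2+\frac12\log_2k$ other levels, because $w_\ell>\lambda/\sqrt{kT}$ for $1\le\ell<H$. For each of those, the minimum in $E_\ell(1)$ is at most $8\lambda\sqrt T$. Hence
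$$
\sum_{\ell=1}^HE_\ell(1)\lesssim\lambda\big(\sqrt T\log(2k)+\sqrt k\big).\tag{8}
$$

Now use the budgets (3), and write $M=\max\{1,n_\epsilon/\lambda^3\}$. If $\zeta=w_\ell\ge\epsilon$, then $w_\ell<A_\ell\epsilon\le8\sqrt d\,\epsilon$, so $M_\ell=M$. Lemma B.7 then gives $\zeta\lesssim\epsilon\,\Gamma_d(n_\epsilon/\lambda^3)$. The same bound is trivial if $\zeta\le\epsilon$.

Suppose $M>1$. There are $O(\log d)$ levels with budget $M$, and their widths sum to at most $16\sqrt d\,\epsilon$. Since $M\le T/\lambda^3$, $M\le k\epsilon^2T/\lambda^3$ and $\lambda\ge d$, their total cost is
$$
O\big(\lambda M\epsilon\sqrt{dk}+\lambda\sqrt{MT}\log d\big)=O(\epsilon\sqrt k\,T).
$$
Together with (8) and Theorem B.1, this proves the first bound.

For the second bound, suppose first that $n_\epsilon\ge\lambda^6$ or $n_\epsilon\le d^{12}$. Then (7) gives $\Gamma_d(n_\epsilon/\lambda^3)\lesssim\Gamma_d(n_\epsilon)$.

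Otherwise $d^{12}<n_\epsilon<\lambda^6$, so $d^2<\lambda$ and hence $\lambda<(\lambda/d)^2$. As $\lambda/d=\widetilde O(1)$, both $d$ and $n_\epsilon$ are then $\widetilde O(1)$. By the definition of $n_\epsilon$, we have $\epsilon\sqrt k\,T\le\sqrt{n_\epsilon T}+n_\epsilon\sqrt k$. The misspecification term is therefore $\widetilde O(C(\sqrt T+\sqrt k))$ in this case. ∎

## C. Proofs for Section 6

### C.1. Proof of Theorem 6.1

We apply Theorem B.1 with the budgets (4).

*Exploration cost.* The levels with $M_\ell=1$ are covered by (8). If $M_\ell>1$, then $w_\ell>\lambda/\sqrt T$, and $M_\ell$ is at most each of the two terms in the minimum in (4). Consequently,
$$
E_\ell(M_\ell)\le2\lambda\sqrt T\,w_\ell+64\lambda\sqrt T\Big(\frac{\lambda}{w_\ell\sqrt T}\Big)^{1/2}.
$$
Over these levels, both terms form geometric series with sum $O(\lambda\sqrt T)$. Hence $\sum_\ell E_\ell(M_\ell)\lesssim\lambda(\sqrt T\log(2k)+\sqrt k)$.

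*Amplification.* Put $n=n_\epsilon/(k\lambda^2)=\min\{T/k,\epsilon^2T\}/\lambda^2$. It remains to show that $\zeta\lesssim\epsilon\,\Gamma_d(n)$. This is trivial if $\zeta\le\epsilon$, so suppose that $\zeta=w_\ell>\epsilon$.

We claim that $M_\ell^4\ge n$. This is clear if $n\le1$. If $n>1$, it follows from $(w_\ell\sqrt T/\lambda)^2\ge n$ and $(T/k)^2\ge n^2\ge n$. By the definition of $\zeta$, Lemma B.7 and (7),
$$
\zeta<A(M_\ell)\,\epsilon\lesssim\epsilon\,\Gamma_d(M_\ell)\le4\epsilon\,\Gamma_d(n).
$$
Substituting both estimates into Theorem B.1 completes the proof. ∎

### C.2. Proof of Corollary 6.2

Take $k=C=1$ and $\delta=1/T$ in Theorem 6.1, so that $\lambda\lesssim d\log T$ and $n_\epsilon=\epsilon^2T$. If $\epsilon^2T/\lambda^2\ge d^q$, then $L\ge q\log d$. Since $q\le d$,
$$
\Gamma_d(\epsilon^2T/\lambda^2)^2\le1+\frac{d\log(1+d)}{q\log d}\lesssim\frac dq .
$$
∎
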